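# Dynamical Privacy in Distributed Linear Equation Solvers: Under Consensus + Projection, One Node Generically Reveals the Whole Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a distributed linear equation solver, each of $n$ nodes holds one private equation in $m$ unknowns. Liu, Wu, Manchester and Shi proved that the consensus + projection algorithm discloses these equations to an eavesdropper who reads the states of all nodes. We show that generically one node suffices. Take any connected graph with $n\ge3$, any $m\ge2$, any node, any public step size, and almost any public symmetric weights. For almost all solvable equations and initial conditions, the first $2nm+1$ exact states of that node determine every local equation up to scale, together with all initial states. The eavesdropper is passive. For small step sizes, and under explicit spectral conditions, a node that knows its own equation can carry out the reconstruction by a geometrically convergent iteration. We also show that a restriction on the weights is necessary in general, and that the uniqueness statement fails for the projection consensus algorithm on graphs with a cut vertex.

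## 1 Introduction

Consensus-based algorithms let a network solve a linear equation whose rows are stored at different nodes [2, 3, 4]. The nodes exchange estimates of the solution and never transmit the rows. The rows nevertheless shape the dynamics of the estimates, so an observer of these dynamics may learn them.

Liu, Wu, Manchester and Shi [1] made this risk precise. Their Theorem 1 states that a global eavesdropper, who knows the weights and the step size and reads every node state, recovers the equation for almost all initial conditions. For a local eavesdropper, passive or active, their Theorems 3 and 4 give a set of candidates that contains the true equation. They leave open whether the nonlinear constraints on this set reduce it to one element.

In this paper we prove generic uniqueness for the consensus + projection algorithm, even for an eavesdropper weaker than either local eavesdropper of [1]. The main results are as follows.

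- On every connected graph with at least three nodes, for every step size and almost all symmetric weights, a finite exact record of one node's state determines the whole equation and the whole initial state. This holds for almost all equations and initial states, with the weights and step size public (Theorem 1).
- Under explicit spectral conditions and an explicit bound on the step size, a node that knows its own equation recovers the others by an iteration whose error halves at each step (Theorem 2).
- For the projection consensus algorithm, the equations behind a cut vertex can be reflected without any effect on the other side (Proposition 1).

Section 2 gives the model and related work. Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

**Notation.** We write $e_i$ for the $i$-th unit vector of $\mathbb R^n$, $\mathbf 1$ for the all-ones vector and $\otimes$ for the Kronecker product. The spectral norm is $\|\cdot\|$, and $\|\cdot\|_\infty$ is the maximum absolute row sum. A scalar added to a matrix stands for that multiple of the identity.

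## 2 Privacy Notions in Distributed Linear Equation Solvers

### 2.1 Distributed Linear Equations

Let $\mathrm G=(\mathrm V,\mathrm E)$ be a connected undirected graph on $\mathrm V=\{1,\dots,n\}$. Let $L$ be its Laplacian for positive edge weights $w=(w_{ij})_{\{i,j\}\in\mathrm E}$, and put $W=I-L$. Every symmetric doubly stochastic matrix complying with $\mathrm G$ has this form.

Node $i$ holds the equation $h_i^\top y=z_i$, where $h_i\in\mathbb R^m\setminus\{0\}$. Together these form $\mathcal E: Hy=z$, which is assumed to have a solution $y^\ast$. As in [1], we write $\mathcal E\sim\mathcal E'$ if the two equations differ by a nonzero scaling of each row. Let $\mathcal P_i$ be the orthogonal projection onto the solution hyperplane of node $i$.

The *consensus + projection algorithm* (CPA) with step size $\alpha>0$ is
$$x_i(t+1)=\sum_jW_{ij}x_j(t)+\alpha\big(\mathcal P_i(x_i(t))-x_i(t)\big).\tag{1}$$
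The *projection consensus algorithm* (PCA) is
$$x_i(t+1)=\sum_jW_{ij}\mathcal P_j(x_j(t)).\tag{2}$$

### 2.2 Single-Node Dynamics Eavesdroppers

Fix a node $o$. Our eavesdropper knows $W$ and $\alpha$ and reads $x_o(t)$. It injects no signal and is given no local equation and no other state.

**Definition 1.** The pair $(\mathcal E,x(0))$ is *exposed at $o$* if every solvable equation $\mathcal E'$ and initial state $x'(0)$ that produce the same $x_o(0),\dots,x_o(2nm)$ satisfy $\mathcal E'\sim\mathcal E$ and $x'(0)=x(0)$.

Put
$$P_i=\frac{h_ih_i^\top}{h_i^\top h_i},\qquad P=\operatorname{diag}(P_1,\dots,P_n),\qquad A=L\otimes I_m+\alpha P,\qquad C=e_o^\top\otimes I_m .$$
Along (1), the error $\gamma(t)=x(t)-\mathbf 1\otimes y^\ast$ obeys $\gamma(t+1)=(I-A)\gamma(t)$. The eavesdropper can therefore form
$$u(t):=\sum_{r=0}^{t+1}(-1)^r\binom{t+1}{r}x_o(r)=CA^{t+1}\gamma(0).\tag{3}$$
The record in Definition 1 is equivalent to $x_o(0),u(0),\dots,u(2nm-1)$.

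### 2.3 Related Works

The closest work is [1]. Farokhi et al. [5] study the recovery of quadratic utilities by an eavesdropper who hears all exchanged information. El Mrini, Cyffers and Bellet [6] attack nodes outside the attacker's neighborhood. Their reconstruction is exact for gossip averaging, where the private data enter linearly. For gradient descent they model each gradient as a constant plus centered noise. In (1) the private data sit in the system matrix, and we use no such approximation. On the defensive side, Gade, Liu and Vaidya [7] give a different solver with a statistical privacy guarantee.

Our proofs borrow several ideas. We describe a linear system by its space of output sequences, its behavior in the sense of Willems [8]. A limiting case of our problem is the recovery of a frame from the spectra of its partial frame operators, the eigensteps of Cahill et al. [9]. Counting real preimages after deleting a set of codimension two is modeled on an argument of Gortler, Healy and Thurston in rigidity theory [10]. Proposition 1 is an analogue of Hendrickson's reflection obstruction [11].

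## 3 Dynamical Privacy Loss at a Single Node

### 3.1 Unique Recovery

**Theorem 1.** *Let $\mathrm G$ be connected, $n\ge3$, $m\ge2$ and $o\in\mathrm V$. There is a nonzero homogeneous polynomial $\Phi(w,\alpha)$, depending only on $\mathrm G$, $o$ and $m$, with the following property. If $\Phi(w,\alpha)\ne0$, then for almost every $H\in\mathbb R^{n\times m}$, every $z\in\operatorname{range}(H)$ and almost every $x(0)$, the pair $(\mathcal E,x(0))$ is exposed at $o$ along the CPA (1).*

*In particular, for every $\alpha>0$ this conclusion holds for almost all weights $w$.*

The competing pair in Definition 1 is arbitrary, so the uniqueness is global. Compared with [1, Theorem 1(i)], the number of observed nodes falls from $n$ to one, at the price of null sets of weights and of matrices $H$. Both local eavesdroppers of [1] read the state of at least one node, so Theorem 1 applies to them.

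**Example 1.** Suppose a nontrivial permutation of the nodes fixes $o$ and preserves $W$. This happens on a star with equal weights observed at its center. Permuting the local equations and the initial states then leaves $x_o(t)$ unchanged. Hence some weights must be excluded in Theorem 1.

### 3.2 A Reconstruction Algorithm

The proof of Theorem 1 gives no efficient algorithm. For small steps there is a simple one.

Suppose $L$ has simple eigenvalues $0=\mu_1<\dots<\mu_n$ with orthonormal eigenvectors $v_1,\dots,v_n$. Define
$$\delta=\min_k(\mu_{k+1}-\mu_k),\qquad \tau=\min_k|v_k(o)|,\qquad R_{kj}=v_k(j)^2 .$$
The matrix $R$ is always singular, because rows $2,\dots,n$ add up to $n-1$ times row 1. Jaming and Mayeli [12] note this singularity in a phase retrieval problem. Let $Q$ be $R$ with its first row replaced by $e_o^\top$.

For a small block-diagonal matrix $B=\operatorname{diag}(B_1,\dots,B_n)$, let the $m$ columns of $Y$ span the invariant subspace of $L\otimes I+B$ for the eigenvalues within $\delta/2$ of $\mu_k$. Set
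$$S_k(B)=C(L\otimes I+B)Y(CY)^{-1}.\tag{4}$$

**Single-Node Reconstruction** (input: $W$, $\alpha$, $P_o$ and $x_o(0),\dots,x_o(2nm)$)

1. Form (3), and use Prony's method to write $u(t)=\sum_\lambda\lambda^tc_\lambda$ with $nm$ terms.
2. Output $y^\ast=x_o(0)-\sum_\lambda c_\lambda/\lambda$.
3. For $k\ge2$, define $\hat S_k$ by $\hat S_kc_\lambda=\lambda c_\lambda$ for all $\lambda$ with $|\lambda-\mu_k|<\delta/2$.
4. Start from $P^{(0)}=0$. Given $P^{(r)}$, put $E_1=P_o-P_o^{(r)}$ and $E_k=(\hat S_k-S_k(\alpha P^{(r)}))/\alpha$ for $k\ge2$. Update
$$P_i^{(r+1)}=P_i^{(r)}+\sum_k(Q^{-1})_{ik}E_k .$$

**Theorem 2.** *Let $n\ge3$ and $2\le m\le n$. Suppose $L$ has simple eigenvalues, $\tau>0$ and $Q$ is invertible. These three conditions hold for almost all $w$. Let*
$$0<\alpha\le\frac{\delta\tau}{640\,\|Q^{-1}\|_\infty}.$$
*Take any solvable equation for which $H$ has rank $m$ and $A$ has simple eigenvalues. Then for all $x(0)$ outside $nm$ affine hyperplanes, the algorithm, run in exact arithmetic, returns $y^\ast$ and satisfies $\max_i\|P_i^{(r)}-P_i\|\le2^{-r}$ for all $r$.*

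The matrices $P_i$ and the vector $y^\ast$ determine $\mathcal E$ up to equivalence.

**Example 2.** Take the path $1-2-3$ with $w_{12}=0.15$, $w_{23}=0.4$ and $o=1$. Then $\mu_2=0.2$ and $\mu_3=0.9$, with eigenvectors proportional to $(-3,1,2)$ and $(1,-5,4)$. Node 1 obtains
$$\tfrac{14}{\alpha}(\hat S_2-0.2)=9P_1+P_2+4P_3+O(\alpha),\qquad \tfrac{42}{\alpha}(\hat S_3-0.9)=P_1+25P_2+16P_3+O(\alpha).$$
The first iteration solves these two linear equations for $P_2$ and $P_3$. The later iterations remove the $O(\alpha)$ error.

### 3.3 The Projection Consensus Algorithm

**Proposition 1.** *Let $j$ be a cut vertex of $\mathrm G$, and let $\mathrm K$ be a component of $\mathrm G-j$. Suppose that for some $i\in\mathrm K$, the vector $h_i$ is neither parallel nor orthogonal to $h_j$. Then for every $W$ and $x(0)$ there are a solvable $\mathcal E'\not\sim\mathcal E$ and an initial state for which the PCA (2) produces the same states, at all times, at every node outside $\mathrm K\cup\{j\}$.*

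Thus the analogue of Theorem 1 for the PCA is false.

## 4 Conclusions

For generic symmetric weights and generic data, the CPA loses all of its computational privacy to a passive observer of one node, on any connected graph with at least three nodes. Our results concern exact observations, and we have not studied their sensitivity to noise. It remains open to describe the exceptional weights explicitly, to reconstruct efficiently at large step sizes, and to decide the case of the PCA on graphs without cut vertices.

## Appendices

### A. Proof of Theorem 1

Uniqueness is easy to prove when all $h_i$ are parallel. We show that the number of equations with a given behavior can change, from one open region to another, only across certain degeneracies. We then show that these degeneracies have codimension two, so they cannot separate a generic equation from the parallel ones.

Until the last step we assume $2\le m\le n$.

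#### A.1 Preliminaries

We allow complex $h_i$, $w$ and $\alpha$. Orthogonality refers to the bilinear form $a^\top b$. Put $q(h)=h^\top h$, and call $h$ isotropic if $q(h)=0$. "General" means outside a nowhere dense Zariski-closed set. Define
$$X=(\mathbb{CP}^{m-1})^n,\qquad D_j=\{q(h_j)=0\},\qquad X^\circ=X\setminus\bigcup_jD_j,$$
$$d=n(m-1)=\dim X,\qquad g=\tfrac12m(m-1)=\dim O(m).$$
We regard $H$ as a point of $X$. On $X^\circ$ we choose local representatives with $q(h_i)=1$. Their Gram matrix is $\Gamma$, and its leading $k\times k$ block is $\Gamma^{(k)}$. Write $\chi(s)=\det(s-A)$. It is invariant under the action of $O(m,\mathbb C)$ on $H$.

We use two standard facts.

**(F1)** If $c_1,\dots,c_l>0$ and $h_1,\dots,h_l$ are general, then $\sum_{i\le l}c_iP_i$ is diagonalizable, has rank $\min(l,m)$, and has simple nonzero eigenvalues. For real vectors this follows by induction from strict interlacing under rank-one updates, and the condition is Zariski open.

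**(F2)** Two lists of $l$ vectors in $\mathbb C^m$ with the same Gram matrix, of rank $\min(l,m)$ or $m-1$, differ by an element of $O(m,\mathbb C)$. In these cases the linear relations within each list are exactly the kernel of the Gram matrix, so Witt's extension theorem applies.

**Lemma 1.** *Let $L$ be real with simple eigenvalues and $\tau>0$, and put $\rho=\delta\tau/8$. For complex block-diagonal $B$ with $\|B\|\le\rho$, the pair $(C,L\otimes I+B)$ is observable, (4) is defined, and*
$$S_k(B)=\mu_k+\sum_jR_{kj}B_j+N_k(B),$$
*where $N_k$ is holomorphic and $\|N_k(B)\|\le5\|B\|^2/\rho$. For $r\le\rho/2$, the map $N_k$ is $(20r/\rho)$-Lipschitz on $\|B\|\le r$.*

*Proof.* Let $\Pi_k(B)$ be the Riesz projector for the circle $|s-\mu_k|=\delta/2$. On this circle the resolvent of $L\otimes I$ has norm at most $2/\delta$. The Neumann series gives $\|\Pi_k(B)-\Pi_k(0)\|\le\tau/3$.

Put $Y_0=v_k\otimes I$ and $Y=\Pi_k(B)Y_0$. Then $\|CY-v_k(o)I\|\le\tau/3$, so $CY$ is invertible with condition number at most 2. Every eigenvector lies in the range of some $\Pi_k(B)$, on which $C$ is injective. This proves observability.

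We have $(L\otimes I+B)Y=Y(\mu_k+\Theta)$, where $\Theta=(Y_0^\top Y)^{-1}Y_0^\top BY$ and $\|\Theta\|\le2\|B\|$. Since $S_k=\mu_k+(CY)\Theta(CY)^{-1}$, we get $\|N_k(B)\|\le5\|B\|$ and $N_k(B)=O(\|B\|^2)$. The Schwarz lemma gives the quadratic bound. Cauchy's estimate with radius $r$ gives the Lipschitz bound. ∎

**Lemma 2.** *Let $F$ be a diagonalizable symmetric $m\times m$ matrix with $l\ge2$ distinct eigenvalues, and let $h$ be a general isotropic vector. Then $\varphi(\sigma)=h^\top(\sigma-F)^{-1}h$ has $l-2$ simple zeros $\sigma_i$ outside the spectrum of $F$. The vectors $c_i=(\sigma_i-F)^{-1}h$ are nonisotropic and orthogonal to $h$ and $Fh$. The vectors $h,Fh,c_1,\dots,c_{l-2}$ form a basis of $\operatorname{span}\{F^rh:r\ge0\}$.*

*Proof.* The residues of $\varphi$ are the values of $q$ on the spectral components of $h$. They can be any numbers with sum zero. So the numerator of $\varphi$, over the minimal polynomial of $F$, can be any polynomial of degree at most $l-2$. For general $h$ it therefore has degree $l-2$ and simple roots off the spectrum. Here we use that the isotropic cone is irreducible for $m\ge3$; for $m=2$ the assertion holds on both isotropic lines.

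The leading coefficient of the numerator is $h^\top Fh\ne0$, so $h$ and $Fh$ have a nonsingular Gram matrix. Moreover,
$$h^\top c_i=0,\qquad (Fh)^\top c_i=\sigma_ih^\top c_i-q(h)=0,\qquad q(c_i)=-\varphi'(\sigma_i)\ne0.$$
The resolvent identity gives $c_i^\top c_j=0$ for $i\ne j$. Hence the $l$ vectors are independent. They lie in the stated span, whose dimension is at most $l$. ∎

#### A.2 Two Limiting Problems

A *system* is a finite list of functions on $X^\circ$, each of which becomes a form of degree two in every $h_j$ after multiplication by $\prod_jq(h_j)$. The coefficients of $\chi$ form a system, by the matrix determinant lemma. The forms of a system define a rational map from $X$ to a projective space.

Let $p\in X$ be a point at which the forms do not all vanish. Call $p$ *tame* if the fiber through $p$ has dimension at most $g$ at $p$. Call $p$ *regular* if the differential at $p$ has rank at least $d-g$. Regular points are tame. Both properties persist when the span of the system is enlarged. Both are Zariski open in the pair (point, list); for tameness this is Chevalley's semicontinuity theorem for fiber dimension.

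A *$j$-line* is a curve in $X$ on which $h_j$ runs over a projective line while the other $h_i$ are fixed. A general $j$-line misses any given closed set of codimension two, and misses $D_i$ for $i\ne j$. A hypersurface of positive degree in $h_j$ meets every $j$-line.

Put $F_k=P_1+\dots+P_k$. Let $\ell^\ast$ be the system consisting of $1,\Gamma_{12}^2,\Gamma_{13}^2,\Gamma_{23}^2$ and the coefficients of $\det(\sigma-F_k)$ for $3\le k\le n$.

**Lemma 3.** *For $\ell^\ast$, the following hold.*

*(a) The points of $X^\circ$ are tame outside a set of codimension at least two.*

*(b) A general point of $D_1$ is regular.*

*Proof.* In both parts we show that the Gram matrix is constant on the germ of the fiber at the given point $p$. By (F2), the germ then lies in an orbit, of dimension at most $g$. The rank condition in (F2) holds at a general point of $D_1$. In $X^\circ$ it fails only in codimension at least two. Indeed, $\operatorname{rank}H<m$ has codimension $n-m+1$, and if $n=m$ then $\Gamma$ has rank $m-1$ at a general point of the irreducible hypersurface $\det H=0$.

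(a) The block $\Gamma^{(3)}$ is constant on the germ, because the squares of its entries are. Suppose $\Gamma^{(l)}$ is constant, where $3\le l<n$. Define $T$ and $b$ as follows.

- If $l\le m$, put $T=\Gamma^{(l)}$ and $b=(h_i^\top h_{l+1})_{i\le l}$.
- If $l>m$, then outside codimension two the vectors $h_1,\dots,h_l$ span $\mathbb C^m$. A holomorphically varying rotation makes them constant on the germ. Put $T=F_l$ and $b=h_{l+1}$.

We have $\det(\sigma-F_k)=\sigma^{m-k}\det(\sigma-\Gamma^{(k)})$. Take the ratio of these determinants for $k=l+1$ and $k=l$. A Schur complement shows, in both cases, that $b^\top(\sigma-T)^{-1}b$ is constant on the germ.

If $T$ has simple eigenvalues, the squared coordinates of $b$ in an orthonormal eigenbasis are constant. If $b$ is a cyclic vector of $T$ at $p$, the map $b\mapsto(b^\top T^rb)_{r\ge0}$ has injective differential there. In either case $b$, and hence $\Gamma^{(l+1)}$, is constant. It remains to show that the two conditions cannot both fail on an irreducible hypersurface.

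Such a hypersurface is a component of the zero set of the discriminant of $T$, which is not identically zero by (F1). So it puts no constraint on $h_{l+1}$. When $l=m$, it is not $\det[h_1,\dots,h_m]=0$, by (F1) in dimension $m-1$. At its general point, therefore, $h_1,\dots,h_l$ have maximal rank, and varying $h_{l+1}$ gives a dense set of directions $b$. Hence $T$ has no cyclic vector. Equivalently, some eigenvalue $\lambda$ of $T$ has two independent eigenvectors.

By symmetry, assume the hypersurface has positive degree in $h_l$. Fix general real $h_1,\dots,h_{l-1}$. Then $T$ has nullity at most one, so $\lambda\ne0$, and $F_l=F_{l-1}+P_l$ also has two independent $\lambda$-eigenvectors. One of them, $f$, can be chosen orthogonal to $h_l$. It is then an eigenvector of $F_{l-1}$, for which $\lambda$ is simple. So the other eigenvector is not orthogonal to $h_l$, and its eigenvalue equation gives the second of the conditions
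$$f^\top h_l=0,\qquad h_l^\top(\lambda-F_{l-1})^{+}h_l=q(h_l),$$
where $^+$ denotes the pseudoinverse.

The second condition holds identically on $f^\perp$ only if all other eigenvalues of $F_{l-1}$ equal $\lambda-1$. But $F_{l-1}$ has at least two nonzero eigenvalues, and for general vectors no two of them differ by 1. To see this, take nearly parallel vectors: one eigenvalue is near $l-1\ge2$ and the others are near 0. There are finitely many choices of $\lambda$, so $h_l$ is confined to codimension at least two. This is a contradiction.

(b) Write $h=h_1$. Near a general point of $D_1$, normalize $q(h_i)=1$ for $i\ge2$ and $h^\top h_2=1$. The forms belonging to $\Gamma_{12}^2$ and $1$ are then $1$ and $q(h)$. So the kernel of the differential is tangent to $D_1$. By generic smoothness, it suffices to show that the general fiber of the restriction to $D_1$ has dimension at most $g$.

On the germ of such a fiber, $a=h^\top h_3\ne0$ is constant, since $a^2$ is one of the forms. The Gram determinant of $h,h_2,h_3$ equals $2a\Gamma_{23}-1-a^2$. It is zero if $m=2$, and otherwise it is a coefficient of $q(h)\det(\sigma-F_3)$ up to sign. So $\Gamma_{23}$ is constant.

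Suppose the Gram matrix of $h,h_2,\dots,h_l$ is constant, where $3\le l<n$. Using (F2), rotate each point of the germ so that these vectors agree with those of $p$. Put $F=P_2+\dots+P_l$, $b=h_{l+1}$ and $\Xi=(\sigma-F)^{-1}$. On $D_1$, the form $q(h)\det(\sigma-F_{l+1})$ equals
$$-h^\top\operatorname{adj}(\sigma-F-bb^\top)h=-\det(\sigma-F)\big[(1-b^\top\Xi b)\,h^\top\Xi h+(h^\top\Xi b)^2\big].$$
So the bracket is constant on the germ. At the zeros $\sigma_i$ of Lemma 2 it equals $(c_i^\top b)^2$. Its coefficients of $\sigma^{-2}$ and $\sigma^{-3}$ at infinity determine $(h^\top b)^2$, which is nonzero, and $(h^\top b)(h^\top Fb)$.

By (F1) and Lemma 2, the vectors $h,Fh,c_i$ form a basis of $\operatorname{span}(h,h_2,\dots,h_l)$. The inner products of $b$ with $h,h_2,\dots,h_l$ thus take finitely many values on the germ, so they are constant. This completes the induction. ∎

Now let $L$ have simple eigenvalues, and put $M_k=\sum_jR_{kj}P_j$. Write $\mu_k+\alpha\sigma-A$ in the eigenbasis of $L$ and divide its $k$-th block row by $\alpha$. This gives
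$$\lim_{\alpha\to0}\alpha^{-m}\chi(\mu_k+\alpha\sigma)=\prod_{l\ne k}(\mu_k-\mu_l)^m\,\det(\sigma-M_k).\tag{5}$$
The associated forms lie in a finite-dimensional space, so they converge coefficientwise. Let $\ell_w$ be the system of coefficients of $\det(\sigma-M_k)$ for $1\le k\le n$.

**Lemma 4.** *Given a node $j$, there are a labeling with $j=1$ and a nonempty open set $\Omega_j$ of positive weights on which the following hold.*

*(a) $L$ has simple eigenvalues, and no eigenvector has a zero entry.*

*(b) The kernel of $R$ is spanned by one vector $\kappa$, and $\kappa_1\kappa_2\kappa_3\ne0$.*

*(c) For $\ell_w$, a general $1$-line consists of tame points, and its points on $D_1$ are regular.*

*Proof.* Choose a path on three nodes that contains $j$. Label its nodes by $\{1,2,3\}$ in some order, with $j=1$. Label the remaining nodes so that each $k\ge4$ has a neighbor with a smaller label.

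Give the path the weights 3 and 8. Its Laplacian has eigenvalues $0,4,18$. In the order of the path, the last two have eigenvectors $(-3,1,2)$ and $(1,-5,4)$. Attach the nodes $k=4,\dots,n$ one at a time, each by a single edge much lighter than all earlier ones. As the new weight tends to zero, the old nonconstant eigenvectors persist, extended by zero. By orthogonality, the new nonconstant eigenvector tends to a multiple of $(1,\dots,1,1-k)$. The spectrum stays simple. Finally, give the unused edges very small weights.

In this way $R$ comes arbitrarily close to a matrix $R^\ast$. Up to positive factors and the order of the first three columns, its rows are
$$(1,\dots,1),\qquad(9,1,4,0,\dots,0),\qquad(1,25,16,0,\dots,0),$$
$$(\underbrace{1,\dots,1}_{k-1},(k-1)^2,0,\dots,0),\qquad 4\le k\le n .$$
The kernel of this matrix is spanned by $(-3,-5,8,0,\dots,0)$. Since $R$ is always singular, (b) holds when $R$ is near $R^\ast$.

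Column $j$ of $R^\ast$ has no zero entry. So $\det[e_j,Le_j,\dots,L^{n-1}e_j]$ is a nonzero polynomial in $w$. The same argument applies to every node. Removing the zeros of these $n$ polynomials gives (a).

For (c), consider the system obtained from $\ell_w$ by replacing $R$ with $R^\ast$. The polynomial $\det(\sigma-F_{k-1}-cP_k)$ is affine in $c$. Its values at $c=1$ and $c=(k-1)^2$ give its value at $c=0$ as a linear combination. Descending from $k=n$, the span of the system contains the coefficients of $\det(\sigma-F_k)$ for all $k\ge3$.

The coefficient of $\sigma^{m-2}$ in $\det(\sigma-\sum_{i\le3}r_iP_i)$ is $\sum_{i<l}r_ir_l(1-\Gamma_{il}^2)$. For $r=(9,1,4)$, $(1,25,16)$ and $(1,1,1)$, the products $r_ir_l$ form the matrix
$$\begin{pmatrix}9&36&4\\25&16&400\\1&1&1\end{pmatrix},$$
whose determinant is $10080$. So the span contains $\ell^\ast$.

By Lemma 3, some $1$-line has the properties in (c) for this limiting system. By openness and compactness, it keeps them for $\ell_w$ when $R$ is near $R^\ast$. The properties are Zariski open in the line, which proves (c). ∎

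#### A.3 The Degeneracies Have Codimension Two

Put $N=nm$. When $(C,A)$ is observable, define the *behavior*
$$\beta=\{(Cv,CAv,\dots,CA^Nv):v\in\mathbb C^N\}.$$
It is a point of the Grassmannian of $N$-planes in $(\mathbb C^m)^{N+1}$. Observable pairs exist by Lemmas 1 and 4. So $\beta$ is a rational map from the smooth variety of triples $(H,w,\alpha)$, with $H\in X^\circ$, to a projective variety. It is therefore defined outside a set of codimension at least two. We use $\beta$ on this maximal domain, where it is $O(m,\mathbb C)$-equivariant. We write $d\beta$ for its differential in $H$.

The following properties hold at observable pairs, and by continuity wherever $\beta$ is defined. The elements of $\beta$ satisfy the recurrence with characteristic polynomial $\chi$, and so extend to infinite sequences. This space of sequences contains every $(CA^tv)_{t\ge0}$. It is invariant under the shift, and the shift has characteristic polynomial $\chi$.

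In local coordinates, the shift and the evaluation at $t=0$ are obtained from $\beta$ by linear algebra. Consequently $\chi$ is locally a holomorphic function of $\beta$. At observable pairs, so are the output directions of the eigenvectors for simple eigenvalues. So are the matrices (4) when Lemma 1 applies.

For $m=2$, let $J$ denote the rotation by a right angle.

**Lemma 5.** *For general $(w,\alpha)$, the following hold.*

*(a) The points that are not tame for $\chi$ have codimension at least two.*

*(b) Outside a subset of $X^\circ$ of codimension at least two, $\beta$ is defined, and either $d\beta$ is injective or else $m=2$ and $J\beta=\beta$.*

*(c) If all $h_i$ equal one real unit vector $\xi$, then $(C,A)$ is observable and $d\beta$ is injective.*

*(d) For general $H$, the pair $(C,A)$ is observable, and $A$ has simple eigenvalues, none of which is an eigenvalue of $L$.*

*Proof.* (a) Fix $j$, a weight vector $w\in\Omega_j$, and a $j$-line $\Lambda$ as in Lemma 4(c). By (5) and compactness, all of $\Lambda$ is tame for $\chi$ when $\alpha\ne0$ is small. Since $\Lambda$ is projective, this is a Zariski-open condition on $(w,\alpha)$. For general parameters, the closed set of non-tame points therefore misses a $j$-line for each $j$. So it contains no hypersurface.

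(b) For general parameters, $\beta$ is undefined only in codimension at least two. Let $Z$ be the constructible set of triples with $\alpha\ne0$ at which $\beta$ is defined and both alternatives fail. If (b) is false, then $Z$ contains a dense open subset of an irreducible hypersurface $f(H,w,\alpha)=0$ of positive degree in some $h_j$.

Label the nodes as in Lemma 4, so that $j=1$. Fix a general $w\in\Omega_j$. The points of $Z$ with this $w$ are then dense in $\{f(\cdot,w,\cdot)=0\}$. Fix a general $1$-line $\Lambda$. For every $\alpha$, the form $f(\cdot,w,\alpha)$ has a zero on $\Lambda$. Hence there are points $(p_\nu,w,\alpha_\nu)\in Z$ with $\alpha_\nu\to0$ and $p_\nu\to p\in\Lambda$.

*Case 1: $p\in X^\circ$.* We claim that $H\mapsto(M_1,\dots,M_n)$ is an immersion at $p$. A nonzero tangent vector in its kernel has $\dot P_i=\kappa_iY$ for some matrix $Y\ne0$. For $i=1,2,3$ we can thus write $Y=h_ia_i^\top+a_ih_i^\top$ with $0\ne a_i\perp h_i$. In particular, $h_i\in\operatorname{range}Y$ and $h_i^\top Yh_i=0$.

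Write $h_2=ch_1+c'a_1$, so that $c=\Gamma_{12}$. Then
$$0=h_2^\top Yh_2=2cc'q(a_1),\qquad 1=c^2+c'^2q(a_1).$$
So $\Gamma_{12}^2\in\{0,1\}$, and likewise $\Gamma_{13}^2\in\{0,1\}$. These two conditions define a set of codimension two, which $\Lambda$ misses. This proves the claim.

By Lemma 1, $(S_k(\alpha P)-\mu_k)/\alpha$ converges to $M_k$ near $p$, together with its derivatives. The $S_k$ are functions of $\beta$. Hence $d\beta$ is injective at $p_\nu$ for large $\nu$, a contradiction.

*Case 2: $p\in D_1$.* The point $p$ is general in $D_1$ and regular for $\ell_w$. By (5), $\dim\ker d\chi\le g$ at $p_\nu$ for large $\nu$. Infinitesimal rotations map the $g$-dimensional space of skew matrices into $\ker d\chi$. This linear map either has a kernel or is onto. Since $0\ne\ker d\beta\subset\ker d\chi$, in both cases some skew $K_\nu$ with $\|K_\nu\|=1$ is mapped into $\ker d\beta$. By equivariance, $K_\nu\beta\subset\beta$.

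For $m=2$ this contradicts the definition of $Z$. Let $m\ge3$, and pass to a subsequence with $K_\nu\to K\ne0$.

Let $h$ be the first vector of $p$, and put $M_k'=\sum_{i\ge2}R_{ki}P_i$. At $p$ this matrix has simple eigenvalues, by (F1) and $n-1\ge m-1$. Let $\sigma_0$ be one of the $m-2$ zeros given by Lemma 2 for $M_k'$ and $h$, and put $c=(\sigma_0-M_k')^{-1}h$.

On $D_1$, the form $q(h)\det(\sigma-M_k)$ equals $-R_{k1}h^\top\operatorname{adj}(\sigma-M_k')h$. By (5) and Hurwitz's theorem, the matrix $A$ at $(p_\nu,\alpha_\nu)$ has a simple eigenvalue $\lambda_\nu=\mu_k+\alpha_\nu\sigma_\nu$ with $\sigma_\nu\to\sigma_0$. Let $A'_\nu$ be this matrix with $P_1$ replaced by zero. Block inversion in the eigenbasis of $L$ gives
$$\alpha_\nu(\lambda_\nu-A_\nu')^{-1}\to v_kv_k^\top\otimes(\sigma_0-M_k')^{-1}.$$
The eigenvector for $\lambda_\nu$ is proportional to $(\lambda_\nu-A_\nu')^{-1}(e_1\otimes h_1)$. As $v_k(o)v_k(1)\ne0$, its output $c_\nu$ can be scaled so that $c_\nu\to c$.

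The sequence $(\lambda_\nu^tc_\nu)_t$ spans an eigenspace of the shift on $\beta$, and $K_\nu$ commutes with the shift. So $K_\nu c_\nu$ is a multiple of $c_\nu$. Since $c_\nu^\top K_\nu c_\nu=0$ and $q(c_\nu)\ne0$ for large $\nu$, the multiple is zero. Thus $Kc=0$.

By Lemma 2, the $m-2$ vectors $c$ span $\{h,M_k'h\}^\perp$. A nonzero skew matrix has rank at least two, so
$$\operatorname{range}K=\operatorname{span}(h,M_k'h)\quad\text{for every }k.$$
Since $\kappa_1\ne0$, the last $n-1$ columns of $R$ are independent. So $P_2$ and $P_3$ are linear combinations of the $M_k'$. The plane $\operatorname{range}K$ therefore contains $h$, $P_2h$ and $P_3h$. At a general point of $D_1$ these three vectors are independent, a contradiction.

(c) The property is Zariski open in $(w,\alpha)$ and independent of $\xi$, so one example suffices. Take $w\in\Omega_o$ and $\alpha>\mu_n$. Then
$$A=(L+\alpha)\otimes\xi\xi^\top+L\otimes(I-\xi\xi^\top),$$
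and $(C,A)$ is observable. The eigenvalue $\mu_k+\alpha$ is simple, with eigenvector $v_k\otimes\xi$.

A tangent vector $\dot h_j=\eta_j\perp\xi$ in $\ker d\beta$ leaves the output direction of this eigenvector stationary. Differentiate the eigenvalue equation and project on $\xi^\perp$. This gives
$$\sum_j\big[(\mu_k+\alpha-L)^{-1}\big]_{oj}\,v_k(j)\,\eta_j=0,\qquad k=1,\dots,n.$$
Let $r_j$ be the distance from $o$ to $j$. As $\alpha\to\infty$, the resolvent entry equals $(L^{r_j})_{oj}\,\alpha^{-r_j-1}(1+O(1/\alpha))$. Here $(L^{r_j})_{oj}\ne0$, because all shortest paths contribute with the same sign. After rescaling its columns, the coefficient matrix tends to the orthogonal matrix $(v_k(j))$. So $\eta=0$ for large $\alpha$.

(d) Again one example suffices. Take $w\in\Omega_o$ and a real $H$ for which every $M_k$ has $m$ distinct nonzero eigenvalues, as (F1) allows. Then apply Lemma 1 with small $\alpha>0$. ∎

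#### A.4 Completion of the Proof

Fix positive $(w,\alpha)$ for which Lemma 5 holds and $(e_o^\top,L)$ is observable. This excludes only the zeros of a nonzero polynomial. The real points $X_{\mathbb R}\subset X^\circ$ form a compact connected manifold of dimension $d$. In Steps 1–3, dimensions are those of real semialgebraic sets.

Since $P_i^2=P_i$ and $\operatorname{tr}P_i=1$, the traces of $A$, $A^2$ and $A^3$ do not depend on $H$, and
$$\operatorname{tr}A^4=\text{const}+2\alpha^2\sum_{i\ne j}L_{ij}^2\Gamma_{ij}^2.\tag{6}$$

**Step 1: removing the degeneracies.** Let $\mathcal N\subset X_{\mathbb R}$ be the closed, $O(m)$-invariant set on which $\beta$ is undefined or $d\beta$ is not injective. We claim that
$$\dim\chi(\mathcal N)\le d-g-2.\tag{7}$$

Consider first the points with $m=2$ and $J\beta=\beta$. There $J$ is a complex structure on the real behavior that commutes with the shift. So $\chi=\psi\bar\psi$ with $\psi$ monic of degree $n$. All roots are real, so $\chi=\psi^2$. The first three power sums of the roots are fixed. This leaves at most $n-3=d-g-2$ parameters.

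By Lemma 5(b), the rest of $\mathcal N$ has dimension at most $d-2$. Where $\operatorname{rank}H\ge m-1$, the orbits have dimension $g$ and $\chi$ is constant on them, which gives the bound. Where $\operatorname{rank}H\le m-2$, the polynomial $\chi$ depends only on the Gram matrix of $n$ unit vectors in $\mathbb R^{m-2}$. These Gram matrices form a set of dimension
$$n(m-3)-\tfrac12(m-2)(m-3)=d-g-(2n-2m+3).$$
This proves (7).

By (7) and Lemma 5(a), the compact set $\Sigma=\chi^{-1}(\chi(\mathcal N))\subset X_{\mathbb R}$ has dimension at most $d-2$. So $U=X_{\mathbb R}\setminus\Sigma$ is open, connected and of full measure. It is a union of real fibers of $\chi$, and $\beta$ is an analytic immersion on it.

**Step 2: a point of uniqueness.** Let all rows of $H^0$ equal $\xi$. As $\mathrm G$ is connected, (6) is maximal exactly when all rows are parallel. So the real fiber of $\chi$ through $H^0$ consists of the parallel configurations. By Lemma 5(c), $H^0\in U$.

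At $H^0$, the sequences in $\beta$ annihilated by the shift have initial values filling $\xi^\perp$. So $\beta$ determines the line of $\xi$. Hence no other point of $U$ has the behavior of $H^0$.

**Step 3: propagating uniqueness.** Call $(H,H')\in U^2$ a *collision* if $H\ne H'$ and $\beta(H)=\beta(H')$. Call it *persistent* if $\beta$ maps the germs of $U$ at $H$ and $H'$ onto the same germ of a submanifold.

Around any collision, choose small connected neighborhoods $O\ni H$ and $O'\ni H'$ on which $\beta$ is an embedding. Choose them so that $\beta(O')$ is the zero set of an analytic map $\Psi$ on an open set containing $\beta(O)$. The collision is persistent exactly when $\Psi\circ\beta$ vanishes identically on $O$.

Let $U_1$ be the set of points that belong to a persistent collision. It is open. To see that it is closed in $U$, take persistent collisions $(H_\nu,H_\nu')$ with $H_\nu\to H\in U$. By compactness we may assume $H_\nu'\to H'\in X_{\mathbb R}$. The limits have the same $\chi$, so $H'\in U$ and $\beta(H')=\beta(H)$. Also $H'\ne H$, since $\beta$ is injective near $H$. For large $\nu$, the map $\Psi\circ\beta$ vanishes near $H_\nu$, and hence on all of $O$. So $H\in U_1$.

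Since $U$ is connected and $H^0\notin U_1$, the set $U_1$ is empty. For each collision, the points of $O$ that collide with a point of $O'$ thus lie in the zero set of a nonzero analytic map. Countably many sets $O\times O'$ cover all collisions. Hence almost every $H\in U$ belongs to no collision.

**Step 4: from behaviors to one trajectory.** Take such an $H$ that also satisfies Lemma 5(d). Then $A$ is invertible. Suppose $\gamma(0)$ has a nonzero component along each eigenvector of $A$. This excludes $nm$ affine hyperplanes of initial states. The shifts of the sequence $u$ in (3) then span $\beta(H)$.

Let $(\mathcal E',x'(0))$ produce the same record. The difference $u-u'$ satisfies a recurrence of order $2nm$, and its first $2nm$ terms vanish. So $u=u'$. The space of sequences $(CA'^tv)_t$ therefore contains $\beta(H)$, which has dimension $nm$. Hence $(C,A')$ is observable and $\beta(H')=\beta(H)$.

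The characteristic polynomials agree, so $H'\in U$. Since $H$ belongs to no collision, $H'=H$ in $X_{\mathbb R}$. By (3), observability and the invertibility of $A$ give $\gamma'(0)=\gamma(0)$. Comparing the values $x_o(0)$ shows that the two solutions $y^\ast$ agree. So $\mathcal E'\sim\mathcal E$ and $x'(0)=x(0)$.

**Step 5: the case $m>n$.** Use parameters that are admissible for $m=n$. For almost every $H$, the row space $\mathcal V$ has dimension $n$. The CPA splits into the CPA in $\mathcal V$ and plain consensus in $\mathcal V^\perp$. By Fubini's theorem, the component in $\mathcal V$ satisfies the assumptions of Step 4 for almost all $H$ and $x(0)$.

Let a competitor with row space $\mathcal V'$ produce the same record. As before, $u=u'$. Let $\pi$ be the characteristic polynomial of $L$, and apply $\pi$ of the shift to this sequence. For the competitor, this annihilates the component in $\mathcal V'^\perp$. So the result takes values in $\mathcal V'$.

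For the true pair the result is $\sum_\lambda\pi(\lambda)\lambda^tc_\lambda$. The sum runs over the distinct eigenvalues of the component in $\mathcal V$. Here $\pi(\lambda)\ne0$ by Lemma 5(d), and the $c_\lambda$ span $\mathcal V$. So the values of the sequence span $\mathcal V$. As $\dim\mathcal V'\le n$, we get $\mathcal V'=\mathcal V$. Step 4 now identifies the equation and the $\mathcal V$-component of $x(0)$. Observability of $(e_o^\top,L)$ identifies the other component.

Finally, replacing $(w,\alpha)$ by $(cw,c\alpha)$ with $c>0$ multiplies $u(t)$ by $c^{t+1}$ and does not affect exposure. The positive parameters at which the conclusion fails thus form a cone inside the zero set of a nonzero polynomial. Every homogeneous component of that polynomial vanishes on the cone. Take a nonzero component as $\Phi$. By homogeneity, $\Phi(\cdot,\alpha)$ is not identically zero for any $\alpha>0$. ∎

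### B. Proof of Theorem 2

By the proof of Lemma 4(a), for almost all $w$ the eigenvalues of $L$ are simple and $\tau>0$. On $\Omega_o$, rows $2,\dots,n$ of $R$ span $\kappa^\perp$ and $\kappa_o\ne0$, so $Q$ is invertible. We have $R_{kj}=\operatorname{adj}(\mu_k-L)_{jj}/\pi'(\mu_k)$, where $\pi$ is the characteristic polynomial of $L$. So $(\det Q)^2$, being symmetric in $\mu_2,\dots,\mu_n$, is a rational function of $w$. It is therefore nonzero almost everywhere.

Since $Q$ is row stochastic, $\|Q^{-1}\|_\infty\ge1$. Hence $2\alpha\le\rho/2$, and Lemma 1 applies. The matrix $A$ is positive definite because $H$ has rank $m$. Outside $nm$ affine hyperplanes of initial states, every eigenvalue $\lambda$ of $A$ occurs in $u$, with $c_\lambda\ne0$ by observability.

Suppose a monic polynomial $\sum_ra_rs^r$ of degree $nm$ satisfies $\sum_ra_ru(t+r)=0$ for $0\le t<nm$. By the Vandermonde determinant it vanishes at every $\lambda$, so it equals $\chi$. Thus step 1 of the algorithm finds the $\lambda$ and $c_\lambda$. Step 2 is correct because $\sum_\lambda c_\lambda/\lambda=C\gamma(0)$. By (4), step 3 gives $\hat S_k=S_k(\alpha P)$.

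Lemma 1 now yields
$$P_i-P_i^{(r+1)}=-\frac1\alpha\sum_{k\ge2}(Q^{-1})_{ik}\big(N_k(\alpha P)-N_k(\alpha P^{(r)})\big).$$
If $\|P-P^{(r)}\|\le1$, both arguments of $N_k$ have norm at most $2\alpha$. Hence
$$\|P-P^{(r+1)}\|\le\frac{40\alpha}{\rho}\|Q^{-1}\|_\infty\|P-P^{(r)}\|\le\frac12\|P-P^{(r)}\|.$$
Since $\|P-P^{(0)}\|=1$, induction completes the proof. ∎

### C. Proof of Proposition 1

Let $\varrho$ be the affine reflection in the solution hyperplane of node $j$. Apply $\varrho$ to the hyperplanes and the initial states of the nodes in $\mathrm K$, and change nothing else. The new equation $\mathcal E'$ is solvable because $\varrho y^\ast=y^\ast$. The assumption on $h_i$ gives $\mathcal E'\not\sim\mathcal E$.

Put $b_i(t)=\mathcal P_i(x_i(t))$. We claim that $b_i'(t)=\varrho b_i(t)$ for $i\in\mathrm K$, and $b_i'(t)=b_i(t)$ otherwise. This holds at $t=0$. Assume it holds at time $t$.

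Since $\varrho b_j(t)=b_j(t)$ and the rows of $W$ sum to one, (2) gives $x_i'(t+1)=\varrho x_i(t+1)$ on $\mathrm K$. It also gives $x_i'(t+1)=x_i(t+1)$ outside $\mathrm K\cup\{j\}$. At node $j$ the two states differ by a multiple of $h_j$, which $\mathcal P_j$ removes. This proves the claim at time $t+1$, and with it the proposition. ∎
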